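# Tight Semidefinite Relaxations for Maximum Likelihood Alignment at Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many estimation tasks require noisy observations to be aligned before they are averaged, and the maximum likelihood alignment solves a nonconvex problem. Bandeira, Khoo and Singer (COLT 2014) conjectured that semidefinite relaxations find it exactly at a constant noise level, both in generalized Procrustes analysis and in multireference alignment. Existing guarantees need the noise to vanish as the number $n$ of observations grows, and the standard relaxation of multireference alignment is now known to fail at every fixed noise level. We prove that the conjectured phenomenon holds for the degree-four sum-of-squares relaxation. (1) For the orthogonal group and for every finite group, this relaxation is tight with high probability below a noise level that does not depend on $n$. (2) For a fixed finite group in dimension proportional to $n$, it remains tight down to half the signal-to-noise ratio needed for exact recovery. The proofs combine a degree-four certificate with a volume-expanding flow that moves observations toward their barycenter without changing the optimal alignment.

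## 1 Introduction

Point clouds, signals and learned embeddings are often observed only up to a symmetry. A basic model is

$$Y_i=Ag_i+\sigma W_i\in\mathbb R^{m\times d},\qquad i=1,\dots,n. \tag{1}$$

Here $A$ is an unknown signal, the $g_i$ are unknown elements of a group $G\subset O(d)$, and the $W_i$ are independent standard Gaussian matrices. Three instances are widely studied:

- generalized Procrustes analysis, where $G=O(d)$;
- multireference alignment, where $m=1$ and $G$ consists of the cyclic shifts;
- clustering a symmetric mixture of two Gaussians, where $d=1$ and $G=\{\pm1\}$.

Maximum likelihood estimation in (1) is nonconvex, so it is commonly relaxed to a semidefinite program. Bandeira, Khoo and Singer [5] observed that the relaxation often returns the maximum likelihood alignment exactly, even when that alignment differs from the truth. They conjectured that this happens below a constant noise level in the first two instances.

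For each fixed $n$, the Procrustes statement follows from work of Ling [11]. Tightness is also known for phase synchronization with independent pairwise noise [3, 17]. We study the uniform question, in which one noise level must work for all $n$.

**Remark 1.1 (Tightness versus exact recovery).** At fixed noise, a positive fraction of the observations is misaligned even when $A$ is known, and some are almost tied between two alignments. A proof of tightness must therefore certify an optimizer that has no explicit formula and many close competitors.

### 1.1 Optimization Problems with Group Constraints

We write $|\cdot|$ for the Frobenius norm. Eliminating $A$ from the likelihood gives the following problem.

**Problem 1 (Maximum likelihood alignment).**
$$\max_{Q\in G^n} f(Q),\qquad f(Q):=\Big|\frac1n\sum_i Y_iQ_i\Big|^2 .$$

Throughout, $G$ is either a nontrivial finite group, or $O(d)$ with $2\le d\le m$. Define spaces $\mathcal V_k$ of real functions on $G^n$ as follows.

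- For finite $G$, the space $\mathcal V_k$ is spanned by the functions that depend on at most $k$ of the $Q_i$.
- For $O(d)$, it consists of the polynomials of degree at most $k$ in the entries of the $Q_i$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on $\mathcal V_4$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ for all $q\in\mathcal V_2$.

**Problem 2 (Degree-four relaxation [10]).** Maximize $\tilde{\mathbb E}f$ over all pseudo-expectations.

This is a semidefinite program whose matrix has order $O(n^2|G|^2)$ or $O(n^2d^4)$, respectively. For $O(d)$, our proofs use only the relations $Q_iQ_i^T=Q_i^TQ_i=I$ and their multiples of degree at most four. They therefore apply to the usual moment formulation as well.

We call Problem 2 *tight* if there is $\hat Q\in G^n$ such that every optimal $\tilde{\mathbb E}$ satisfies $\tilde{\mathbb E}[Q_iQ_j^T]=\hat Q_i\hat Q_j^T$ for all $i,j$. Then Problem 1 has a unique solution up to a common right factor, and it is read off as $(\tilde{\mathbb E}[Q_iQ_1^T])_i$.

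**Problem 3 (Tightness at constant noise).** Do Procrustes analysis and multireference alignment have polynomial-size semidefinite relaxations that are tight with high probability, for all $n$, below a fixed noise level?

### 1.2 Challenges and Contributions in Certifiable Alignment

We measure signal strength by

$$r(A):=\begin{cases}\frac12\min_{g\ne I}|A(I-g)| & G\text{ finite},\\ \text{the smallest singular value of }A & G=O(d),\end{cases}$$

and put $\kappa:=|A|/r(A)$. Current results leave two difficulties.

1. **The admissible noise vanishes with $n$.** For well-conditioned $A$, the Procrustes guarantee of [11] requires $r(A)^2\gtrsim\sigma^2d\,(d+m/n+\log n)$. For multireference alignment, Zheng and Zhang [16] showed that the relaxation of [4] has a sharp tightness boundary on the scale $\sigma^2\asymp1/\log\log n$. At fixed noise it is almost surely inexact for large $n$, so no better analysis of that relaxation can solve Problem 3.

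2. **In high dimension, tightness for clustering is obtained through exact recovery.** For two Gaussian clusters with $m\asymp n$, exact recovery has threshold $r(A)^2=2\sigma^2\log n$ [13], and a semidefinite relaxation attains it [7]. That argument cannot certify the optimizer below the threshold.

We address them in turn.

1. **Theorem 5.1 solves Problem 3.** If $r(A)\ge C\sigma\sqrt{md}$, then for every $n$ Problem 2 is tight with probability at least $1-C\kappa^3e^{-cr(A)^2/\sigma^2}$.

2. **Theorem 5.2 goes below exact recovery in high dimension.** Let $G$ be a fixed finite group, let $\kappa$ be bounded, and let $(\log n)^{\omega(1)}\le m=O(n)$. Then $r(A)^2\ge(1+\varepsilon)\sigma^2\log m$ suffices for tightness. For $m\asymp n$ this is half the exact recovery threshold.

### 1.3 Setting and Notation

Let $\operatorname{dist}(M,N):=\min_{g\in G}|M-Ng|$. The function $r$ is $G$-invariant and 1-Lipschitz, and $r(M)\le|M|$. The letters $C,c$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

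Both optimization problems are equivariant under scaling and under the action of $G^n$. In the proofs we therefore take $\sigma=1$ and $g_i=I$. We write $\varphi$ for the density of $Y=(Y_1,\dots,Y_n)$.

### 1.4 Paper Organization

Section 2 introduces margins and expands the objective. Section 3 gives a deterministic certificate. Section 4 bounds the probability of small margins. Section 5 states and derives the main results, with two proofs deferred to the appendix.

## 2 Preliminaries on Barycenters and Pseudo-expectations

### 2.1 Barycenter and Margins

Let $\hat Q$ solve Problem 1, and put $Z_i:=Y_i\hat Q_i$ and $X:=\frac1n\sum_iZ_i$. Since

$$\frac1n\sum_i|Z_i-X|^2=\frac1n\sum_i|Y_i|^2-f(\hat Q),$$

the matrix $X$ minimizes $\frac1n\sum_i\operatorname{dist}^2(\cdot,Y_i)$. We call $X$ the *barycenter*. This correspondence parallels the one between multi-marginal couplings and Wasserstein barycenters [1].

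**Definition 2.1 (Margin).** The margin $\mu_i$ is the supremum of all $\mu$ such that
$$2\langle X,Z_i(I-g)\rangle\ge\mu\,|X(I-g)|^2\qquad\text{for all }g\in G.$$

The margin measures how far the segment from $X$ to $Z_i$ can be prolonged while remaining a shortest path between orbits. Such extendability was used to study barycenters in [2].

**Lemma 2.1 (Properties of margins).** *Assume $r(X)>0$.*

1. *We have $\mu_i\ge0$ and $|Z_i-X|=\operatorname{dist}(Y_i,X)$.*
2. *If $G=O(d)$, then $\Lambda_i:=X^TZ_i$ is symmetric and $\Lambda_i\succeq\mu_iX^TX$.*
3. *We have $\mu_i\ge1-|Z_i-X|/r(X)$.*

*Proof.* Optimality gives $|X-Z_i(I-g)/n|\le|X|$. Pairing with $X$ yields $\langle X,Z_i(I-g)\rangle\ge0$, which proves 1.

For $G=O(d)$, this inequality says that $\operatorname{Tr}\Lambda_i$ equals the nuclear norm of $\Lambda_i$. Hence $\Lambda_i$ is symmetric positive semidefinite, and
$$2\langle X,Z_i(I-g)\rangle=|\Lambda_i^{1/2}(I-g)|^2.$$
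Testing on reflections shows that the condition in Definition 2.1 is equivalent to $\Lambda_i\succeq\mu X^TX$. This proves 2.

For 3, let $N=Z_i-X$ and $\beta=|N|/r(X)$. We may assume $\beta<1$. For finite $G$ and $g\neq I$,
$$2\langle X,Z_i(I-g)\rangle\ge|X(I-g)|^2-2|N||X(I-g)|\ge(1-\beta)|X(I-g)|^2.$$
For $O(d)$, every vector $v$ satisfies
$$|\Lambda_iv|=|Z_i^TXv|\ge|X^TXv|-|N||Xv|\ge(1-\beta)|X^TXv|.$$
Thus $\Lambda_i^2\succeq(1-\beta)^2(X^TX)^2$, and operator monotonicity of the square root finishes the proof. ∎

### 2.2 Anchored Expansion

In this subsection $\hat Q\in G^n$ is arbitrary, with $Z_i$ and $X$ defined as before. Change variables so that $f(Q)=|\frac1n\sum_i Z_iQ_i|^2$ and $\hat Q$ becomes $\mathbf I=(I,\dots,I)$.

Fix a nonempty set $\mathcal K\subset[n]$ of *anchors*. For $k\in\mathcal K$, define
$$E_i:=I-Q_iQ_k^T,\qquad c_i:=2\langle X,Z_iE_i\rangle,$$
where we suppress the dependence on $k$. Given a pseudo-expectation, let
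$$\mathbb A[\,\cdot\,]:=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\tilde{\mathbb E}[\,\cdot\,],\qquad \|M\|^2:=\mathbb A|M|^2.$$
This is a seminorm on $k$-dependent matrices with entries in $\mathcal V_2$.

For finite $G$, a nonnegative function of $(Q_i,Q_k)$ is the square of an element of $\mathcal V_2$. Pointwise inequalities between such functions therefore pass to $\mathbb A$.

**Lemma 2.2 (Anchored expansion).** *For every pseudo-expectation, the following hold.*

1. $f(\mathbf I)-\tilde{\mathbb E}f=\frac1n\sum_i\mathbb Ac_i-\big\|\frac1n\sum_iZ_iE_i\big\|^2$.
2. *For every constant matrix $M$,* $\ \big\|\frac1n\sum_{i\in\mathcal K}ME_i\big\|^2\le\frac1{2n}\sum_{i\in\mathcal K}\|ME_i\|^2$.
3. *If $r(M)>0$ and $N$ has $d$ columns, then* $\|NE_i\|\le\frac{|N|}{r(M)}\|ME_i\|$.
4. *If $\|E_i\|=0$ for all $i$, then $\tilde{\mathbb E}[Q_iQ_j^T]=I$ for all $i,j$.*

*Proof.* Right multiplication by $Q_k^T$ preserves norms, so $f(Q)=|X-\frac1n\sum_iZ_iE_i|^2$. This gives 1.

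Let $\bar Q$ be the mean of $(Q_i)_{i\in\mathcal K}$. Then $|\sum_{i\in\mathcal K}ME_i|=|\mathcal K|\,|M(Q_k-\bar Q)|$, and
$$\sum_{k\in\mathcal K}|M(Q_k-\bar Q)|^2=\frac1{2|\mathcal K|}\sum_{i,k\in\mathcal K}|M(Q_k-Q_i)|^2.$$
So the left side of 2 equals $|\mathcal K|/n$ times the right side.

Statement 3 holds pointwise for finite $G$. For $O(d)$ it follows from $N^TN\preceq(|N|/r(M))^2M^TM$.

In 4, the triangle inequality gives $\tilde{\mathbb E}|I-Q_iQ_j^T|^2=\tilde{\mathbb E}|Q_i-Q_j|^2=0$. The Cauchy–Schwarz inequality concludes. ∎

## 3 Degree-Four Certificate of the Barycenter

An almost tied observation changes its alignment by a jump. Degree four can express this: the interaction of two jumps is bounded by the pseudo-probability of either one. For finite groups the bound comes from triangle inequalities, which were used to certify stable instances of Max Cut in [12].

**Lemma 3.1 (Jumps in a finite group).** *Let $G$ be finite, let $\hat Q$ be arbitrary, and put $a_i:=\mathbb 1\{Q_i\ne Q_k\}$. Then for all $i,j$,*
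$$\mathbb A\langle Z_iE_i,Z_jE_j\rangle\le4\max_{g\in G}|\langle Z_ig,Z_j\rangle|\;\mathbb Aa_i.$$

*Proof.* Put $\alpha_g=\mathbb 1\{Q_k=g\}-\mathbb 1\{Q_i=g\}$, so that $\sum_g\alpha_g^2=2a_i$.

For any $\psi:G\to\{\pm1\}$ and any index $l$, the function $q=\alpha_g^2-\alpha_g\psi(Q_l)$ belongs to $\mathcal V_2$ and takes values in $\{0,2\}$. Hence $\tilde{\mathbb E}q=\frac12\tilde{\mathbb E}q^2\ge0$. By convexity, every real function $\psi$ on $G$ satisfies
$$|\tilde{\mathbb E}[\alpha_g\psi(Q_l)]|\le\max|\psi|\cdot\tilde{\mathbb E}\alpha_g^2.$$
Apply this to each term of
$$\langle Z_iE_i,Z_jE_j\rangle=\sum_g\alpha_g\big(\langle Z_ig,Z_jQ_k\rangle-\langle Z_ig,Z_jQ_j\rangle\big).\qquad∎$$

For the orthogonal group, the jump is a reflection, and it must be separated from the continuous rotations. Let $\lambda_i$ denote the *second* smallest eigenvalue of $\Lambda_i$.

**Lemma 3.2 (Jumps in the orthogonal group).** *Let $G=O(d)$, let $\hat Q$ solve Problem 1, and assume $r(X)>0$. There are functions $a_i$ with $\mathbb Aa_i\ge0$ and decompositions $E_i=E_i'+E_i''$ with entries in $\mathcal V_2$ such that, for all $i,j$,*
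$$\mathbb A\langle Z_iE_i',Z_jE_j'\rangle\le4|Z_i||Z_j|\,\mathbb Aa_i,\qquad \mathbb Ac_i\ge4\mu_ir(X)^2\,\mathbb Aa_i+\tfrac12\lambda_i\|E_i''\|^2.$$

*Proof.* Let $v_i$ be a unit eigenvector of $\Lambda_i$ for its smallest eigenvalue, which is at least $\mu_ir(X)^2$. Put
$$a_i=\tfrac12v_i^TE_iv_i,\qquad E_i'=2a_iv_iv_i^T,\qquad P=I-v_iv_i^T.$$
We have
$$a_i=\tfrac14|v_i^T(Q_i-Q_k)|^2,\qquad1-a_i=\tfrac14|v_i^T(Q_i+Q_k)|^2.$$
Thus $a_ia_j$ and $a_i(1-a_j)$ are sums of squares of quadratics. It follows that $0\le\mathbb A[a_ia_j]\le\mathbb Aa_i$, which gives the first claim.

Next, $E_iE_i^T=E_i^TE_i=E_i+E_i^T$. Consequently
$$c_i=|\Lambda_i^{1/2}E_i|^2,\qquad|v_i^TE_i|^2=4a_i,\qquad|E_iP|=|PE_i|.$$
The spectral decomposition of $\Lambda_i$ now gives
$$\mathbb Ac_i\ge4\mu_ir(X)^2\mathbb Aa_i+\lambda_i\|PE_i\|^2.$$
Finally, $\|E_i''\|^2=\|PE_i\|^2+\|v_i^TE_iP\|^2\le2\|PE_i\|^2$. ∎

**Lemma 3.3 (Certificate).** *Let $\hat Q$ solve Problem 1, with $r(X)>0$. Suppose $[n]$ is partitioned into a nonempty set $\mathcal K$ and a set $\mathcal B$ with the following properties.*

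- **(C1)** *Every $i\in\mathcal K$ satisfies $|Z_i-X|\le r(X)/20$.*
- **(C2)** *There is a total order $\preccurlyeq$ on $\mathcal B$ such that every $i\in\mathcal B$ satisfies*
$$\mu_ir(X)^2>\frac{800}n|Z_i|\sum_{j\preccurlyeq i}|Z_j|.$$
- **(C3)** *If $G=O(d)$, then $\frac1n\sum_{i\in\mathcal B}|Z_i|^2/\lambda_i\le\frac1{800}$.*

*Then Problem 2 is tight.*

*Proof.* Fix a pseudo-expectation and put $\mathcal C=\frac1n\sum_i\mathbb Ac_i$. Definition 2.1 for finite $G$, and Lemma 2.1(2) for $O(d)$, give
$$\mathbb Ac_i\ge\mu_i\|XE_i\|^2\ge0. \tag{2}$$

On $\mathcal K$ we have $\mu_i\ge0.95$. Writing $Z_i=X+(Z_i-X)$ and using parts 2 and 3 of Lemma 2.2,
$$\Big\|\frac1n\sum_{i\in\mathcal K}Z_iE_i\Big\|\le\Big(\frac1{\sqrt2}+\frac1{20}\Big)\Big(\frac1n\sum_{i\in\mathcal K}\|XE_i\|^2\Big)^{1/2}\le0.8\sqrt{\mathcal C}.$$

For finite $G$, set $E_i'=E_i$ and $E_i''=0$. By Lemma 3.1 and (2), the two inequalities of Lemma 3.2 then hold without the term in $\lambda_i$. For either type of group, charge each pair in $\mathcal B$ to its later member. Condition (C2) gives
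$$\Big\|\frac1n\sum_{i\in\mathcal B}Z_iE_i'\Big\|^2\le\frac8{n^2}\sum_{i\in\mathcal B}\mathbb Aa_i\,|Z_i|\sum_{j\preccurlyeq i}|Z_j|\le\frac{\mathcal C}{400}.$$
For $O(d)$, the Cauchy–Schwarz inequality and (C3) give
$$\Big\|\frac1n\sum_{i\in\mathcal B}Z_iE_i''\Big\|^2\le\Big(\frac1n\sum_{i\in\mathcal B}\frac{|Z_i|^2}{\lambda_i}\Big)\Big(\frac1n\sum_{i\in\mathcal B}\lambda_i\|E_i''\|^2\Big)\le\frac{\mathcal C}{400}.$$

Altogether $\|\frac1n\sum_iZ_iE_i\|\le0.9\sqrt{\mathcal C}$, so $f(\mathbf I)-\tilde{\mathbb E}f\ge0.19\,\mathcal C$. An optimal pseudo-expectation therefore has $\mathcal C=0$. All margins are positive, so (2) and parts 3 and 4 of Lemma 2.2 prove tightness. ∎

**Remark 3.1 (Intuition of the certificate).** At small fixed noise, one expects the $j$-th smallest margin to be about $j/(pn)$ for a small constant $p$. A degree-two Cauchy–Schwarz argument pays $\frac1n\sum_i\mu_i^{-1}\approx p\log n$, which diverges. Condition (C2) asks only that the $j$-th smallest margin exceed a constant multiple of $j/n$. Similar comparisons between weak local fields and their interactions appear in the stability analysis of spin glasses [14].

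## 4 Flow toward the Barycenter and Anti-concentration of Margins

The margins are measured against $X$, which depends discontinuously on all the data. To control them we use a deformation that preserves the solution. It is a conic version of the fact that a Wasserstein barycenter is unchanged when the marginals move toward it along geodesics; see [8] and the proof of Theorem 4.1 in [15]. The resulting estimate plays the role of the isolation bounds of [6], for many simultaneous near-ties.

Define
$$\Phi(Y):=\max_{Q\in G^n}\Big|\sum_iY_iQ_i\Big|=\max_{D\in\mathcal S}\sum_i\langle Y_i,D_i\rangle,$$
where $\mathcal S:=\{(HQ_1^T,\dots,HQ_n^T):|H|=1,\ Q\in G^n\}$.

The function $\Phi$ is convex. Its set $\Omega$ of differentiability points is Borel, has full measure, and consists exactly of the $Y$ with a unique maximizer $D(Y)=\nabla\Phi(Y)$. On $\Omega$, every solution of Problem 1 satisfies $\Phi=n|X|$ and $D_i=X\hat Q_i^T/|X|$. In particular $|D_i|=1$, and
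$$\gamma_i(Y):=\sup\{\gamma:\langle Y_i-\gamma D_i,\,D_i(I-g)\rangle\ge0\ \text{ for all }g\in G\}=|X|\mu_i\ge0.$$

For $t\in[0,\infty)^n$ and $Y\in\Omega$, define the flow $\Psi_t(Y):=(Y_i+t_iD_i(Y))_i$.

**Lemma 4.1 (The flow preserves the alignment and expands volume).** *The map $\Psi_t$ sends $\Omega$ into itself, and*
$$D\circ\Psi_t=D,\qquad\Phi\circ\Psi_t=\Phi+\sum_it_i,\qquad\gamma_i\circ\Psi_t=\gamma_i+t_i.$$
*For every Borel set $S\subset\Omega$ and Borel function $\rho\ge0$, we have $\int_S\rho\circ\Psi_t\le\int_{\Psi_t(S)}\rho$.*

*Proof.* If $D'\in\mathcal S$ differs from $D=D(Y)$, then
$$\langle\Psi_tY,D'\rangle=\langle Y,D'\rangle+\sum_it_i\langle D_i,D_i'\rangle<\Phi(Y)+\sum_it_i=\langle\Psi_tY,D\rangle.$$
This proves the first assertions. It also shows that $\Psi_t$ is a composition of flows that each move a single block.

Consider such a flow, moving block $i$. Let $Y,Y'\in\Omega$ differ only in that block. Convexity of $\Phi$ gives $\langle D_i(Y)-D_i(Y'),Y_i-Y_i'\rangle\ge0$, so the flow does not decrease $|Y_i-Y_i'|$. It is therefore injective, with a 1-Lipschitz inverse on each slice.

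Injective Borel images of Borel sets are Borel, so Fubini's theorem shows that the flow does not decrease Lebesgue measure. The same holds for the composition $\Psi_t$. Applying this to the sets $S\cap\{\rho\circ\Psi_t>u\}$ and integrating in $u$ proves the last claim. ∎

Below, a vector indexed by $F\subset[n]$ is extended by zero outside $F$.

**Lemma 4.2 (Simultaneous isolation).** *Let $F\subset[n]$, let $T>0$ and $\tau_i>0$ for $i\in F$, and let $S\subset\Omega$ be Borel. Suppose that functions $\zeta_i$ and a Borel function $\rho\ge0$ satisfy*
$$|\zeta_i(\Psi_tY)-t_i|<\tau_i\quad(i\in F),\qquad\rho(\Psi_tY)\ge\varphi(Y)$$
*for all $Y\in S$ and $t\in[0,T]^F$. Then*
$$\mathbb P(S)\le\prod_{i\in F}\frac{2\tau_i}T\cdot\int\rho.$$

*Proof.* Let $t$ range over the grid $\prod_{i\in F}(2\tau_i\mathbb Z\cap[0,T])$, which has at least $\prod_{i\in F} T/(2\tau_i)$ points. The first hypothesis makes the sets $\Psi_t(S)$ pairwise disjoint. By Lemma 4.1 and the second hypothesis, the integral of $\rho$ over each of them is at least $\mathbb P(S)$. ∎

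It remains to control the continuous rotations in (C3). We use Alexandrov's theorem [9, Sections 6.3–6.4]: a convex function has a second-order expansion almost everywhere, and its pointwise Hessian is the absolutely continuous part of its positive semidefinite distributional Hessian.

**Lemma 4.3 (Cheap rotations are rare).** *Let $G=O(d)$. Let $\chi\ge0$ be a $C^1$ function on $\mathbb R^{m\times d}$ such that $\chi$ and $\nabla\chi$ grow at most polynomially. Then*
$$\mathbb E\Big[\chi(W_i)\frac{r(X)^2}{|X|\lambda_i};\ r(X)>0\Big]\le\mathbb E\big[\chi(W_i)|W_i|+|\nabla\chi(W_i)|\big].$$

*Proof.* Work at a point where $\Phi$ has a second-order expansion and $r(X)>0$. Let $v,v'$ be orthonormal eigenvectors for the two smallest eigenvalues of $\Lambda_i$, and let $\omega\le2\lambda_i$ be the sum of these eigenvalues. Put
$$H=X/|X|,\qquad R=vv'^T-v'v^T,\qquad N=HR/|HR|.$$

Perturb $Z_i$ to $Z_i+tN$. Bound $\Phi$ from below by pairing this block with $He^{\alpha tR}$ and every other $Z_j$ with $H$. Since $\langle N,H\rangle=0$ and $\Lambda_i$ is symmetric, the lower bound equals
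$$\Phi(Y)+t^2\Big(\alpha|HR|-\frac{\alpha^2\omega}{2|X|}\Big)+O(t^3).$$
This holds for every $\alpha$, so $\omega>0$. Let $\Delta_i\Phi$ be the pointwise Laplacian in block $i$. Optimizing over $\alpha$ and using $|HR|^2\ge2r(X)^2/|X|^2$, we get
$$\Delta_i\Phi\ge\frac{|HR|^2|X|}\omega\ge\frac{r(X)^2}{|X|\lambda_i}.$$

The pointwise Laplacian is nonnegative and dominated by the distributional one. Integration by parts against $\chi\varphi$ gives
$$\mathbb E[\chi\,\Delta_i\Phi]\le\mathbb E\langle\chi W_i-\nabla\chi,\,D_i\rangle,$$
and $|D_i|=1$ finishes the proof. ∎

## 5 Tightness of the Degree-Four Relaxation

### 5.1 The Case of Constant Noise

**Theorem 5.1 (Tightness uniformly in the number of observations).** *There are universal constants $C,c>0$ with the following property. Let $G$ be finite or equal to $O(d)$, and suppose $r(A)\ge C\sigma\sqrt{md}$. Then, for every $n$,*
$$\mathbb P(\text{Problem 2 is not tight})\le C\kappa^3\exp\big(-c\,r(A)^2/\sigma^2\big).$$

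*Proof.* Take $\sigma=1$ and write $r=r(A)$. Assign to each observation the level $\ell_i=\lceil100|W_i|/r\rceil$. Let $\mathcal B=\{i:\ell_i\ge2\}$, and let $\mathcal K$ be its complement. For $i\in\mathcal B$ we have $|Z_i|\le\kappa r\ell_i$. Since $r\ge C\sqrt{md}$, Gaussian concentration gives
$$q_\ell:=\mathbb E\Big[e^{|W_1|};\ |W_1|\ge\frac{(\ell-1)r}{100}-1\Big]\le e^{-c\ell^2r^2}\qquad(\ell\ge2).$$
We verify the three conditions of Lemma 3.3.

*Condition (C1).* Let $\mathcal E$ be the event $\frac1n\sum_{i\in\mathcal B}\ell_i^2\le\frac12$. By Markov's inequality, it fails with probability at most $Ce^{-cr^2}$. On $\mathcal E$, the set $\mathcal K$ is nonempty, and the barycenter property gives
$$\frac1n\sum_i|Z_i-X|^2\le\frac1n\sum_i|W_i|^2\le\frac32\Big(\frac r{100}\Big)^2.$$
Hence
$$\operatorname{dist}(X,A)\le\frac1n\sum_i\big(|Z_i-X|+|W_i|\big)\le0.03\,r.$$
It follows that
$$r(X)\ge0.97\,r,\qquad\frac{r(X)^2}{|X|}\ge\frac r{4\kappa}. \tag{3}$$
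For $i\in\mathcal K$, Lemma 2.1 gives $|Z_i-X|=\operatorname{dist}(Y_i,X)\le0.04\,r\le r(X)/20$.

*Condition (C2).* Put $K=4000\kappa^3r$. Call a nonempty set $F\subset\mathcal B$ *crowded* if
$$\gamma_i<\frac Kn\,\ell_iL\quad\text{for all }i\in F,\qquad\text{where }L=\sum_{j\in F}\ell_j.$$
Fix $F$ and the values $(\ell_i)_{i\in F}$. Let $S$ be the event that these levels occur and $F$ is crowded. Apply Lemma 4.2 with $T=1$, $\zeta_i=\gamma_i$, $\tau_i=K\ell_iL/n$ and
$$\rho(Y')=\varphi(Y')\prod_{i\in F}e^{|W_i'|}\,\mathbb 1\Big\{|W_i'|\ge\frac{(\ell_i-1)r}{100}-1\Big\},\qquad W_i'=Y_i'-A.$$
This choice is admissible because $|W_i-W_i'|\le1$ implies $|W_i|^2\ge|W_i'|^2-2|W_i'|$. We obtain
$$\mathbb P(S)\le\prod_{i\in F}\frac{2K\ell_iLq_{\ell_i}}n.$$

Now sum over the sets of each size $s$ and over their levels. Since $\binom ns(L/n)^s\le L^s/s!\le e^L$,
$$\mathbb P(\text{some set is crowded})\le\sum_{s\ge1}\Big(2K\sum_{\ell\ge2}\ell e^\ell q_\ell\Big)^s.$$
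The ratio of this series is at most $C\kappa^3e^{-cr^2}$. We may assume that it is at most $\frac12$, since otherwise the theorem is trivial. The sum is then at most twice the ratio.

Suppose no set is crowded. Then every nonempty $F\subset\mathcal B$ contains an index that violates the defining inequality. Starting from $F=\mathcal B$, place such an index last, remove it, and repeat. This gives an order with $\gamma_i\ge\frac Kn\ell_i\sum_{j\preccurlyeq i}\ell_j$. On $\mathcal E$, (3) yields
$$\mu_ir(X)^2=\gamma_i\frac{r(X)^2}{|X|}\ge\frac{1000}n(\kappa r\ell_i)\sum_{j\preccurlyeq i}\kappa r\ell_j,$$
which implies (C2).

*Condition (C3).* Let $\chi(W)=(200|W|/r-1)_+^2$. For $i\in\mathcal B$ we have $\ell_i^2\le4\chi(W_i)$. By (3) and Lemma 4.3,
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\,\frac1n\sum_{i\in\mathcal B}\frac{|Z_i|^2}{\lambda_i}\Big]\le16\kappa^3r\,\mathbb E\big[\chi(W_1)|W_1|+|\nabla\chi(W_1)|\big]\le C\kappa^3e^{-cr^2}.$$
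Markov's inequality bounds the probability that $\mathcal E$ holds while (C3) fails. Adding the three failure probabilities completes the proof. ∎

**Corollary 5.1 (Solution to Problem 3).** *Let $A$ be a point cloud of rank $d$ in Procrustes analysis, or an aperiodic signal in multireference alignment. Let $\delta\in(0,\frac12)$, and suppose*
$$\sigma\le\sigma_*:=\frac{c\,r(A)}{\sqrt{md+\log(\kappa/\delta)}}.$$
*Then, for every $n$, the degree-four relaxation returns the maximum likelihood alignment with probability at least $1-\delta$.*

The random point clouds in the conjecture of [5] have rank $d$ almost surely, so the corollary covers them.

Strengthening the standard relaxation is necessary. For multireference alignment this is shown in [16]. We record the corresponding Procrustes fact only to complete the comparison.

**Proposition 5.1 (The standard relaxation does not suffice).** *Let $G=O(d)$ and $m>d$, and fix $A$ and $\sigma>0$. Almost surely, for all large $n$,*
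$$\max\Big\{\frac1{n^2}\sum_{i,j}\langle Y_i^TY_j,\Gamma_{ij}\rangle:\ \Gamma\succeq0,\ \Gamma_{ii}=I\Big\}>\max_{Q\in G^n}f(Q).$$

*Proof.* See Appendix A.1. ∎

### 5.2 The Case of High Dimension

Theorem 5.1 assumes that a typical noise matrix is smaller than the signal. For a fixed finite group, the same tools allow the noise to be much larger.

**Theorem 5.2 (Tightness below exact recovery).** *Fix a finite group $G\subset O(d)$ and $\varepsilon>0$. Let $n\to\infty$ with $m=O(n)$, $\log m/\log\log n\to\infty$ and $\kappa=O(1)$. If*
$$r(A)^2\ge(1+\varepsilon)\,\sigma^2\log m,$$
*then Problem 2 is tight with probability tending to one.*

*Proof.* See Appendix A.2. ∎

For example, take two clusters in dimension $m=n$, with $r(A)^2=\alpha\sigma^2\log n$ and $1<\alpha<2$. Even an oracle that knows $A$ mislabels $n^{1-\alpha/2+o(1)}$ points. The relaxation nevertheless finds and certifies the exact maximum likelihood partition.

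**Remark 5.1 (Scope of the results).** The failure bound in Theorem 5.1 is uniform in $n$, but it does not tend to zero with $n$ at fixed noise. We have not optimized its dependence on $m$ and $d$. Guarantees for the standard Procrustes relaxation, such as [11], also apply to Problem 2 and can be better for moderate $n$. We do not prove that the constant in Theorem 5.2 is optimal, and we do not extend that theorem to $O(d)$ with $d\ge2$.

## A Appendix: Proof of Results in Section 5

### A.1 Proof of Proposition 5.1

Suppose the two values are equal. For $v_i\in\mathbb R^d$ and small $t$, the matrices
$$R_i=\big[(I-t^2v_iv_i^T)^{1/2},\ tv_i\big]$$
have orthonormal rows, so $\Gamma_{ij}=\hat Q_iR_iR_j^T\hat Q_j^T$ is feasible. Expanding the objective to order $t^2$ gives
$$\Big|\frac1n\sum_iZ_iv_i\Big|^2\le\frac1n\sum_iv_i^T\Lambda_iv_i.$$
Take $v_i=(\Lambda_i+\tau I)^{-1}Z_i^Tu$ with $|u|=1$ and $\tau>0$, and define
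$$\psi_\tau(X,u;y):=u^Ty\big((y^TXX^Ty)^{1/2}+\tau I\big)^{-1}y^Tu.$$
Let $\bar\psi=\frac1n\sum_i\psi_\tau(X,u;Y_i)$. The left side above is at least $\bar\psi^2$ and the right side is at most $\bar\psi$. Hence
$$\frac1n\sum_i\psi_\tau(X,u;Y_i)\le1. \tag{4}$$

Let $\mathcal X$ be the compact set of pairs $(X,u)$ with $|X|\le\mathbb E|Y_1|+1$, $|u|=1$ and $X^Tu=0$. Fix such a pair. Choose $U\in\mathbb R^{m\times d}$ with orthonormal columns that are orthogonal to $u$ and whose span contains the columns of $X$. The vector $Y_1^Tu$ has identity covariance and is independent of $U^TY_1$. Therefore
$$\mathbb E\psi_\tau(X,u;Y_1)\ge\mathbb E\big[(|X|\,s_{\min}(U^TY_1)+\tau)^{-1}\big],$$
where $s_{\min}$ is the smallest singular value.

This singular value is at most the distance from the last row of $U^TY_1$ to the span of the other rows. Given those rows, the distance is the absolute value of a unit-variance Gaussian whose mean is bounded by $|A|$. So $\mathbb P(s_{\min}\le t)\ge c(A)\,t$ for $t\le1$, and $\mathbb E\psi_\tau\uparrow\infty$ as $\tau\downarrow0$.

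By continuity and compactness, a single $\tau>0$ gives $\mathbb E\psi_\tau>2$ on all of $\mathcal X$. Since $\psi_\tau\le|y|^2/\tau$, the uniform strong law of large numbers shows that, almost surely, (4) fails on all of $\mathcal X$ for large $n$. But $m>d$, so for large $n$ the barycenter and some $u$ form a pair in $\mathcal X$. This is a contradiction. ∎

### A.2 Proof of Theorem 5.2

Here constants may depend on $G$, $\varepsilon$ and the bounds on $\kappa$ and $m/n$. Write $r=r(A)$, which tends to infinity. For $g\ne I$, put $b_g=|A(I-g)|^2\ge4r^2$.

Fix $\theta\in(0,0.1]$ with $(1-3\theta)^2(1+\varepsilon)>1$, and set
$$p=e^{-(1-3\theta)^2r^2/2},\qquad J=C\big(r^2+\sqrt{m\log n}\big),\qquad T=\frac1{r+\sqrt{\log n}}.$$
Since $\log m\le r^2/(1+\varepsilon)$ and $\log\log n=o(r^2)$, we have
$$pJ/T\to0. \tag{5}$$

**Step 1: a typical event.** Let $\bar Y_i=\frac1n\sum_{j\ne i}Y_j$, which is independent of $Y_i$. Gaussian tail bounds show that, with probability $1-o(1)$, the following hold for all $i\ne j$ and $g\in G$:
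$$\begin{gathered}\|[W_1\cdots W_n]\|_{\rm op}\le C\sqrt n,\qquad|Y_i|\le C(r+\sqrt m),\qquad|\bar Y_i-A|\le C(1+r/n),\\ |\langle Y_ig,Y_j\rangle|\le J,\qquad|\langle Y_ig,\bar Y_i\rangle|\le Cr/T.\end{gathered} \tag{6}$$

Put $h_i^0(g)=2\langle\bar Y_i,Y_i(I-g)\rangle$, and partition $[n]$ into three sets:

- $\mathcal B$ contains the $i$ with $h_i^0(g)<2\theta b_g$ for some $g\ne I$;
- $\mathcal K$ contains the $i$ with $h_i^0(g)\ge0.9\,b_g$ for all $g\ne I$;
- $\mathcal M$ contains the rest.

Condition on a value of $\bar Y_i$ with $|\bar Y_i-A|\le C(1+r/n)=o(r)$. Then $h_i^0(g)$ is Gaussian with mean $(1+o(1))b_g$ and variance $(4+o(1))b_g$. So the conditional probability that $i\in\mathcal B$ is at most
$$|G|\exp\big(-(1-2\theta-o(1))^2r^2/2\big)=o(p),$$
and the conditional probability that $i\in\mathcal M$ is $o(1)$.

By Markov's inequality, there is an event $\mathcal G$ of probability $1-o(1)$ on which (6) holds, $|\mathcal B|\le np$ and $|\mathcal M|=o(n)$. We work on $\mathcal G$.

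**Step 2: reduction to $\mathcal B$.** Let $\hat Q$ maximize $f$ subject to $\hat Q_i=I$ for $i\notin\mathcal B$. Use the notation of Section 2.2 with anchors $\mathcal K$, and put
$$h_i(g)=\frac2n\sum_{j\ne i}\langle Z_j,Z_i(I-g)\rangle.$$
Because $|Z_iE_i|^2=2\langle Z_i,Z_iE_i\rangle$, removing the diagonal terms from the anchored expansion gives the identity
$$f(\mathbf I)-f(Q)=\frac1n\sum_ih_i(Q_iQ_k^T)-\frac1{n^2}\sum_{i\ne j}\langle Z_iE_i,Z_jE_j\rangle. \tag{7}$$
Let $R_{\mathcal B}$ denote the right side with all summation indices restricted to $\mathcal B$. Given a pseudo-expectation, set
$$\Sigma_{\mathcal K}=\frac1n\sum_{i\in\mathcal K}\|AE_i\|^2,\qquad\Sigma_{\mathcal M}=\frac1n\sum_{i\in\mathcal M}\|AE_i\|^2,\qquad\Sigma=\Sigma_{\mathcal K}+\Sigma_{\mathcal M}.$$
We apply $\mathbb A$ to (7) and bound the three kinds of terms outside $R_{\mathcal B}$.

*Single indices outside $\mathcal B$.* For these, $|h_i(g)-h_i^0(g)|\le8pJ=o(1)$. They contribute at least $0.9\,\Sigma_{\mathcal K}+2\theta\,\Sigma_{\mathcal M}-o(1)\Sigma$.

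*Pairs outside $\mathcal B$.* Restoring the nonnegative diagonal bounds their sum by $\|\frac1n\sum_{i\notin\mathcal B}(A+W_i)E_i\|^2$. Lemma 2.2(3) gives $\|E_i\|\le\sqrt d\,\|AE_i\|/r$. Together with Lemma 2.2(2) and the operator norm bound in (6), this bounds the sum by
$$\Big(\sqrt{\Sigma_{\mathcal K}/2}+\sqrt{|\mathcal M|\Sigma_{\mathcal M}/n}+\frac Cr\sqrt\Sigma\Big)^2\le\tfrac12\Sigma_{\mathcal K}+o(1)\Sigma.$$

*Pairs with exactly one index in $\mathcal B$.* Apply Lemma 3.1, charging each pair to the index outside $\mathcal B$. Since $\mathbb Aa_i\le\|AE_i\|^2/(4r^2)$, their sum is at most $\frac{8pJ}n\sum_{i\notin\mathcal B}\mathbb Aa_i=o(1)\Sigma$.

For large $n$, every pseudo-expectation therefore satisfies
$$f(\mathbf I)-\tilde{\mathbb E}f\ge\theta\,\Sigma+\mathbb AR_{\mathcal B}. \tag{8}$$

By (7), $R_{\mathcal B}(Q)=f(\mathbf I)-f(Q')$, where $Q_i'=Q_iQ_k^T$ on $\mathcal B$ and $Q_i'=I$ elsewhere. This is nonnegative by the choice of $\hat Q$. Applying (8) to point evaluations shows that $\hat Q$ solves Problem 1.

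Let $\hat h_i=\min_{g\ne I}h_i(g)$, which is nonnegative by optimality. Call a nonempty set $F\subset\mathcal B$ *crowded* if $\hat h_i<8J|F|/n$ for all $i\in F$.

If no set is crowded, then the $s$-th smallest $\hat h_i$ on $\mathcal B$ is at least $8Js/n$. Apply Lemma 3.1, charging each pair to its later member in this order. We obtain
$$\mathbb AR_{\mathcal B}\ge\frac{8J}{n^2}\sum_{i\in\mathcal B}\mathbb Aa_i.$$
By (8), an optimal pseudo-expectation then has $\|E_i\|=0$ for all $i$, and Problem 2 is tight.

**Step 3: no set is crowded.** We may assume $np\ge1$, since otherwise $\mathcal B$ is empty. Then $r\le C\sqrt{\log n}$, and (6) gives $|Y_i|\le CJ$ and $|Y_i|^2\le Cn$.

The barycenter differs from $\frac1n\sum_iY_i$ by at most $CpJ$, so $|X-A|=o(r)$. Hence, on $\mathcal G\cap\Omega$,
$$|X|\asymp r,\qquad c\le|D_i(I-g)|^2\le4\quad(g\ne I).$$

Fix $F$ with $|F|=s\le np$. Let $S_F\subset\mathcal G\cap\Omega$ be the event that $F$ is contained in $\mathcal B$ and is crowded. We apply Lemma 4.2 with
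$$\zeta_i(Y)=\min_{g\ne I}\frac{2\langle Y_i,D_i(I-g)\rangle-|Y_i(I-g)|^2/\Phi(Y)}{|D_i(I-g)|^2}.$$
The numerator equals $h_i(\hat Q_i^Tg^T\hat Q_i)/|X|$. Thus $0\le\zeta_i\le CJs/n$ on $S_F$ for $i\in F$. Now let $Y\in S_F$ and $t\in[0,T]^F$.

*Change in $\zeta_i$.* Under $\Psi_t$, the first term of each quotient increases by exactly $t_i$. The quantity $|Y_i(I-g)|^2\le Cn$ changes by at most $CJ$, and $\Phi\ge n$ increases by at most $s$. Therefore
$$|\zeta_i(\Psi_tY)-t_i|<CJs/n\qquad(i\in F).$$

*Change in density.* By (6),
$$|\langle Z_i,X\rangle|\le|Y_i|^2/n+Cr/T+2pJ\le Cr/T.$$
Dividing by $|X|$ and subtracting $\langle A,D_i\rangle$ gives $|\langle W_i,D_i\rangle|\le C/T$. Hence $\varphi(Y)\le C^s\varphi(\Psi_tY)$.

*Location of the image.* For $j\notin\mathcal B$ we have $\gamma_j\ge\zeta_j\ge cr$, which tends to infinity. For $i\in F$ we have $\gamma_i\le\zeta_i+C/r=o(1)$. Define $\mathcal B'(Y')=\{j:\gamma_j(Y')\le2\}$ for $Y'\in\Omega$. Since $T\le1$, Lemma 4.1 gives
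$$F\subset\mathcal B'(\Psi_tY)\subset\mathcal B(Y).$$

Lemma 4.2 therefore applies with $\tau_i=CJs/n$ and
$$\rho_F=C^s\varphi\cdot\mathbb 1\{F\subset\mathcal B',\ |\mathcal B'|\le np\}.$$
These functions satisfy $\sum_{|F|=s}\int\rho_F\le C^s(np)^s/s!$. Consequently
$$\sum_F\mathbb P(S_F)\le\sum_{s\ge1}\Big(\frac{CJs}{nT}\Big)^s\frac{(np)^s}{s!}\le\sum_{s\ge1}\Big(\frac{CpJ}T\Big)^s,$$
which tends to zero by (5). ∎

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 2011.

[2] A. Ahidar-Coutrix, T. Le Gouic, and Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probability Theory and Related Fields*, 2020.

[3] A. S. Bandeira, N. Boumal, and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Mathematical Programming*, 2017.

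[4] A. S. Bandeira, M. Charikar, A. Singer, and A. Zhu. Multireference alignment using semidefinite programming. *ITCS*, 2014.

[5] A. S. Bandeira, Y. Khoo, and A. Singer. Open problem: Tightness of maximum likelihood semidefinite relaxations. *COLT*, 2014. arXiv:1404.2655.

[6] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[7] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 2021.

[8] E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Annals of Statistics*, 2022.

[9] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, revised edition, 2015.

[10] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.

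[11] S. Ling. Near-optimal bounds for generalized orthogonal Procrustes problem via generalized power method. *Applied and Computational Harmonic Analysis*, 2023. arXiv:2112.13725.

[12] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of max cut and minimum multiway cut. *SODA*, 2014.

[13] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 2022.

[14] R. G. Palmer and C. M. Pond. Internal field distributions in model spin glasses. *Journal of Physics F*, 1979.

[15] S. Xu and T. Strohmer. Fair data representation for machine learning at the Pareto frontier. *Journal of Machine Learning Research*, 2023.

[16] R. Zheng and K. Zhang. Two sharp thresholds in cyclic multireference alignment: Shift recovery and SDP tightness. arXiv:2612.24913, 2026.

[17] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization*, 2018.
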